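\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bX}{\mathbf{X}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Average Entropy Functions over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closure of the set of average entropy functions of $n$ discrete
variables is described by the Shannon-type inequalities, but the
Reed-Solomon codes that show this need alphabets growing with $n$. In
this paper, we limit each variable to $L$ bits and ask how far a
vector that obeys these inequalities, with first entry at most $L$,
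can be from an average entropy function in the maximum norm. For
binary variables the distance is at most $3$ bits, whatever $n$ is.
For $L\ge2$, its supremum over all such vectors and all $n$ has the
exact order $\log L/\sqrt L$.
\end{abstract}

\section{Introduction}
Let $\bX=(X_1,\ldots,X_n)$ be a discrete random vector, and write
$X_\alpha=(X_i)_{i\in\alpha}$. Its average entropy function is the
vector $\bh=(h_1,\ldots,h_n)$ with
\begin{equation}
h_k={\binom nk}^{-1}\sum_{|\alpha|=k}H(X_\alpha).
\end{equation}
Logarithms and entropies are to base $2$. With the conventions $h_0=0$
and $h_{n+1}=h_n$, the Shannon-type inequalities give (see
\cite{Han78,CHJW09})
\begin{equation}\label{eq:weights}
a_j\triangleq 2h_j-h_{j-1}-h_{j+1}\ge0,\quad j=1,\ldots,n.
\end{equation}
Let $\Phi_n$ be the cone defined by \eqref{eq:weights}. We call the
$a_j$ the weights of $\bh$, since
\begin{equation}
h_k=\sum_j a_j\min(k,j),\qquad h_1=\sum_j a_j.
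\end{equation}

Chen, He, Jiang and Wang \cite{CHJW09} proved that average entropy
functions are dense in $\Phi_n$, and Chen and Yeung \cite{CY16}
determined the partition symmetries for which the analogous statement
holds. Neither result limits the alphabet. The construction in
\cite{CHJW09} uses Reed-Solomon codes over fields with more than $n$
elements, and passing to the closure enlarges the alphabet further.

For a fixed alphabet of size $m$, Buzzi and Zambotti \cite{BZ12} posed
the problem of describing all average entropy functions. They showed
that some $\bh\in\Phi_n$ with $h_1\le\log m$ are not attained, and that
random codes approximate the functions $\min(k,xn)\log m$ with error
$o(n)$. We know of no earlier approximation of the whole region with
an error that stays bounded as $n$ grows. In this paper, we will
determine the order of the worst error.

\begin{definition}
For a positive integer $L$, let $\Phi^*_{n,L}$ be the set of average
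entropy functions of $n$ variables with values in $\{0,1\}^L$. It is
contained in $\Phi_{n,L}\triangleq\{\bh\in\Phi_n: h_1\le L\}$. The gap
at $L$ bits is
\begin{equation}
\Delta(L)\triangleq\sup_{n}\ \max_{\bh\in\Phi_{n,L}}\
\min_{\hat\bh\in\Phi^*_{n,L}}\|\bh-\hat\bh\|_\infty .
\end{equation}
\end{definition}

The error here is not normalized, although $h_n$ can be as large as
$nL$, so it is not evident that $\Delta(L)$ is even finite. In fact it
tends to zero, which makes the density theorem of \cite{CHJW09}
uniform in $n$.

\vspace{2mm}
\begin{theorem}
We have $\Delta(1)\le3$. Moreover, there are absolute constants
$c,C>0$ such that, for every integer $L\ge2$,
\begin{equation}
c\,\frac{\log L}{\sqrt L}\le\Delta(L)\le C\,\frac{\log L}{\sqrt L}.
\end{equation}
\end{theorem}
\vspace{2mm}

The next section contains the proof.

\section{Proof of the Theorem}
Parts A and B give the upper bounds, and Parts C--E the lower bound.
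All constants in $O(\cdot)$ are absolute. We write $\eta(x)=-x\log x$
and $\Hb(x)=\eta(x)+\eta(1-x)$. A random vector approximates $\bh$
within $\epsilon$ if its average entropy function $\hat\bh$ has
$\|\hat\bh-\bh\|_\infty\le\epsilon$.

\subsection{Random codes with unequal probabilities}
Let $W$ take finitely many values $w$, with probabilities $r_w$. Give
each $w$ an independent uniform codeword $c(w)\in\{1,\ldots,m\}^n$,
where $m\ge2$, and put $\bX=c(W)$. For uniform $W$ this is the
construction of \cite{BZ12}. We will instead shape $\hat\bh$ through
the law of $W$. In this part, $\E$ and $\Var$ refer to the choice of
$c$.

Since $\Hb(p)\le2\sqrt{p(1-p)}$, merging two outcomes of probabilities
$x$ and $y$ lowers an entropy by
\begin{equation}\label{eq:merge}
\mu(x,y)\triangleq\eta(x)+\eta(y)-\eta(x+y)\in[0,2\sqrt{xy}\,].
\end{equation}

\begin{lemma}\label{lem:var}
Some choice of $c$ has $|\hat h_k-\E\hat h_k|\le2/\sqrt{m-1}$ for all
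$k$ simultaneously.
\end{lemma}
\begin{IEEEproof}
Fix $\alpha$ with $|\alpha|=k$. Let $b_w$ be the total probability of
the other values whose codewords agree with $c(w)$ on $\alpha$, so
$\E b_w\le m^{-k}$. The quantity $H(X_\alpha)+\mu(r_w,b_w)$ does not
depend on $c(w)$. The Efron--Stein inequality and \eqref{eq:merge}
therefore give
\[
\Var\, H(X_\alpha)\le\sum_w\E\,\mu(r_w,b_w)^2\le4m^{-k}.
\]
The same bound holds for the average $\hat h_k$. Hence
$\E\sum_k(\hat h_k-\E\hat h_k)^2\le4/(m-1)$.
\end{IEEEproof}

We can now prove $\Delta(1)\le3$. Given $\bh\in\Phi_{n,1}$, put
$u_{-1}=1$ and $u_j=2^{-j}\lceil2^j(h_{j+1}-h_j)\rceil$ for
$0\le j\le n$. This sequence is nonincreasing and ends at $0$. Let $W$
have $2^j(u_{j-1}-u_j)$ values of probability $2^{-j}$ for each $j$.
Then
\[
\sum_w r_w\min(k,-\log r_w)=\sum_{j=0}^{k-1}u_j\in[h_k,h_k+2].
\]
With $m=2$, Jensen's inequality gives
\[
\E\hat h_k\ge-\sum_w r_w\log(r_w+2^{-k})\ge h_k-1,
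\]
so the code of Lemma~\ref{lem:var} has $\hat h_k\ge h_k-3$. In the other
direction, $X_\alpha$ is a function of the variable that records $W$
if $r_W\ge2^{-k}$ and records $X_\alpha$ otherwise. Thus every code has
$\hat h_k\le h_k+2+\eta(u_k)\le h_k+3$.

To make the error small, we must cancel the term $\eta(u_k)$.

\begin{lemma}\label{lem:random}
Let $m\ge2$ be an integer, $s=\log m$, and $\bh\in\Phi_n$ with
$h_1\le s$. Some $m$-ary random vector approximates $\bh$ within
\[
\Hb(h_1/s)+O\bigl(\max_j a_j/s+m^{-1/2}\bigr),
\]
and in particular within $O(1)$.
\end{lemma}
\begin{IEEEproof}
Put $p_0=1-h_1/s$, $p_j=a_j/s$ for $j\ge1$, and now let
$u_j=\sum_{i>j}p_i$. Indices with $p_j=0$ are omitted below. Define
$\lambda_j$ by
\begin{equation}\label{eq:lambda}
-p_j\log\lambda_j=\eta(u_{j-1})-\eta(u_j).
\end{equation}
Then $p_j\log(\lambda_j/u_{j-1})=u_j\log(1+p_j/u_j)$, read as $0$ if
$u_j=0$. Consequently $u_{j-1}\le\lambda_j\le\mathrm{e}u_{j-1}$. Let
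$x_j=p_jm^j/\lambda_j$, and let $W$ have $M_j=\lceil x_j\rceil$ values
of class $j$, each with probability $r_j=p_j/M_j\le\lambda_jm^{-j}$.
Note that $M_0=1$.

Fix $\alpha$ with $|\alpha|=k\ge1$, and set
\[
G_k=-\sum_{j\le k}p_j\log r_j+u_kks+\eta(u_k).
\]
The terms \eqref{eq:lambda} telescope, so
\[
G_k-h_k=\sum_{j\le k}p_j\log(M_j/x_j).
\]
The term $j=0$ equals $\Hb(p_0)$, and each term with $j\ge1$ lies
between $0$ and $p_j\log(1+1/x_j)\le4m^{-j}$. Hence
$0\le G_k-h_k\le\Hb(p_0)+O(1/m)$.

To compare $G_k$ with $H(X_\alpha)$, first pool the values of class
greater than $k$ according to their codewords on $\alpha$, and keep
all other values separate. The resulting entropy is
$G_k-u_k\mathcal{D}$, where $\mathcal{D}$ is the divergence of the
normalized pool masses from the uniform law on $m^k$ points. By
Jensen's inequality,
\[
\E[u_k\mathcal{D}]\le\sum_{j>k}p_j\log\Bigl(1+\frac{r_jm^k}{u_k}\Bigr)
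\le\log\Bigl(1+\frac{\mathrm{e}}{m}\Bigr).
\]
Next merge the separate values into their pools one at a time, in
order of decreasing class. This produces the law of $X_\alpha$. A value
of class $j$ joins a pool of expected mass at most $u_{j-1}m^{-k}$. By
\eqref{eq:merge}, the expected loss from all of class $j$ is at most
\[
2\sqrt{p_jM_ju_{j-1}m^{-k}}\le2p_jm^{(j-k)/2}+2\sqrt{p_jm^{-k}}.
\]
For $j=0$ the last term alone suffices. Summing over $j\le k$ gives at
most $7\max_{j\ge1}p_j+2\sqrt{(k+1)m^{-k}}$, and $(k+1)m^{-k}\le2/m$.
Thus $\E\hat h_k$ has the required accuracy, and Lemma~\ref{lem:var}
supplies a single code for all $k$.
\end{IEEEproof}

\subsection{The upper bound}
Lemma~\ref{lem:random} handles small weights. Large weights are handled
by the classical random linear codes for the erasure channel.

\begin{lemma}\label{lem:linear}
If every nonzero weight of $\bh\in\Phi_n$ is an integer at least
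$b\ge1$, then some random vector with $h_1$ bits per variable
approximates $\bh$ within $h_1/(2^b-1)$.
\end{lemma}
\begin{IEEEproof}
For $a_j>0$, take a uniform $j\times n$ matrix over $\GF(q)$, where
$q=2^{a_j}$. Among any $j$ columns, the $i$th lies in the span of the
earlier ones with probability at most $q^{i-1-j}$. So some matrix has
$j-\rho_j\le1/(q-1)$, where $\rho_k$ is the average rank of $k$
columns. The increments of $\rho_k$ lie in $[0,1]$, whence
$0\le\min(k,j)-\rho_k\le j-\rho_j$ for all $k$. A uniform vector in the
row space has average entropies $a_j\rho_k$. Take these vectors
independently for the different $j$, and join them coordinate by
coordinate.
\end{IEEEproof}

By Lemma~\ref{lem:random}, we may assume that $L$ is large. Let
$\bh\in\Phi_{n,L}$ and $b=\lceil2\log L\rceil$. Write
$\bh=\bh'+\bh''$, where $\bh'$ has weights $a'_j=\lfloor a_j\rfloor-1$
if $a_j\ge b+1$, and $a'_j=0$ otherwise. The weights of $\bh''$ lie in
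$[0,b+1]$. Lemma~\ref{lem:linear} approximates $\bh'$ within $2/L$
using $h'_1$ bits. In the first two cases below, we approximate
$\bh''$ independently on the remaining $L-h'_1$ bits.

\emph{Case 1: $h''_1\ge\sqrt L$.} Apply Lemma~\ref{lem:random} with
$m=\lceil2^{h''_1}\rceil\le2^{L-h'_1}$. Since
$1-h''_1/\log m=O(2^{-\sqrt L})$, the error is $O(b/\sqrt L)$.

\emph{Case 2: $h''_1<\sqrt L$ and $h'_1\le L/2$.} Apply
Lemma~\ref{lem:random} with $m=2^{L-h'_1}$. The error is at most
$\Hb(2/\sqrt L)+O(b/L)$.

\emph{Case 3: $h''_1<\sqrt L$ and $h'_1>L/2$.} Here we use time
sharing, as in \cite{ZY97}. Put $\epsilon=2/\sqrt L$. Whenever
$a'_j>0$,
\[
\lfloor a_j/(1-\epsilon)\rfloor\ge a_j-1+\epsilon a_j
\ge(1+\epsilon)a'_j ,
\]
and the right sides sum to more than $h_1$. We can therefore choose
integers $c_j\in[a'_j,a_j/(1-\epsilon)]$, with $c_j=0$ when $a'_j=0$,
whose sum is $\lceil h_1\rceil\le L$. Let $\bh^{(1)}$ have weights
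$c_j$, and define $\bh^{(2)}$ by
\[
\bh=(1-\epsilon)\bh^{(1)}+\epsilon\bh^{(2)}.
\]
Then $\bh^{(2)}$ has nonnegative weights and $h^{(2)}_1\le h_1\le L$.
Approximate $\bh^{(1)}$ by Lemma~\ref{lem:linear} and $\bh^{(2)}$ by
Lemma~\ref{lem:random}, both on $\{0,1\}^L$, and mix the two laws with
probabilities $1-\epsilon$ and $\epsilon$. Each entropy of the mixture
is within $\Hb(\epsilon)$ of the corresponding weighted mean. The total
error is at most $2/L+O(\epsilon)+\Hb(\epsilon)$.

In every case the error is $O(\log L/\sqrt L)$.

\subsection{A sharp corner of small weight}
The lower bound rests on a fact about learning a discrete variable $T$
from conditionally i.i.d.\ samples. Suppose that $\tau$ samples are
nearly independent and yet nearly determine $T$. Then either the last
two samples carry much information, or $T$ is nearly constant. We
begin with a statement about two samples. An exact reduction to two
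variables, by conditioning on the others, appears in
\cite[Lemma~3.8]{BZ12}.

\begin{lemma}\label{lem:two}
Let $B,B'$ be conditionally i.i.d.\ given a discrete $T$, with
$I(B;B')+H(T|B,B')\le d$. Let $u=\Prb(T=t)$ for some $t$.
\begin{enumerate}
\item[(a)] $u(1-u)\le7d^{1/4}$.
\item[(b)] If $u\ge1/4$ and $d$ is below an absolute constant, then
$u\ge1-44d$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Assume $d\le1$ and $u>0$. Let $P$ be the law of $(B,B')$, $Q$ the law
of $B$, and $\theta$ the law of $B$ given $T=t$. Squares of measures
denote products. Put $g(y)=\Prb(T=t|B=y)$ and
$v=\int g\,\mathrm{d}\theta$, so that
$g\,\mathrm{d}Q=u\,\mathrm{d}\theta$ and $\int g^2\mathrm{d}Q=uv$. Let
$G$ be the set of pairs on which the MAP estimate of $T$ is $t$. The
error probability of this estimate is at most $H(T|B,B')\le d$.

(a) By Pinsker's inequality,
\begin{align*}
u(v-u)^2&\le\Var\bigl(\E[g(B)|T]\bigr)\\
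&=\E[g(B)g(B')]-u^2\le\sqrt d ,
\end{align*}
and $Q^2(G)\le P(G)+\sqrt d\le u+2\sqrt d$. The Cauchy--Schwarz
inequality gives $u^2\theta^2(G)\le uv\sqrt{Q^2(G)}$. Therefore
\[
u-d\le v\sqrt{u+2\sqrt d}\le u^{3/2}+(1+\sqrt2)d^{1/4}.
\]
Now use $u(1-u)\le2(u-u^{3/2})$.

(b) Put $p=1-u$. By (a), we may assume $p\le1/32$. For any set $F$,
the variational formula for divergence, applied to the indicator of
$F$, gives
\begin{equation}\label{eq:dv}
P(F)\le d+\log(1+Q^2(F))\le d+2Q^2(F).
\end{equation}
The set $S=\{g<1/2\}$ has $Q(S)\le2p$, so $P(S\times S)\le d+8p^2$.
Let $F=(S^c\times S^c)\setminus G$. On $S^c$ we have
$\mathrm{d}Q\le2u\,\mathrm{d}\theta$, so
$Q^2(F)\le4u^2\theta^2(G^c)\le4d$, and \eqref{eq:dv} gives
$P(F)\le9d$. Given any value of $T$, with probability at least $1/2$
both or neither of $B,B'$ lie in $S$. Hence
\begin{align*}
p/2&\le P(S\times S)+P(F)+\Prb(T\ne t,\,(B,B')\in G)\\
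&\le11d+8p^2 .
\end{align*}
Since $8p^2\le p/4$, this gives $p\le44d$.
\end{IEEEproof}

Write $Y_i^k=(Y_i,\ldots,Y_k)$ and $Y^k=Y_1^k$. It is essential that
the constants in the next lemma do not depend on $\tau$.

\begin{lemma}\label{lem:corner}
Let $Y_1,Y_2,\ldots$ be conditionally i.i.d.\ given a discrete $T$ of
finite entropy, and let $\tau=2\ell$ with $\ell\ge2$ even. Suppose that
\begin{gather}
I(Y^\ell;Y_{\ell+1}^\tau)+H(T|Y^\tau)\le d,\label{eq:c1}\\
H(T|Y^{\tau-2})\le\tfrac1{100}\log(1/d).\label{eq:c2}
\end{gather}
If $d>0$ is below an absolute constant, then some value of $T$ has
probability at least $1-44d$.
\end{lemma}
\begin{IEEEproof}
Let $U_k$ be the posterior probability, given $Y^k$, of the true value
of $T$, and put $\beta=d^{1/10}$. We will show that, with high
probability, $U_k$ neither visits nor jumps over $[\beta,1/2]$ at the
even times from $\ell$ to $\tau-2$.

Take densities with respect to a common dominating measure. Let
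$\theta_T$ be the density of one sample given $T$, and $\pi$ that of
$Y_{\ell+1}$ given $Y^\ell$. For $\ell\le k\le\tau$, set
\[
Z_k=\frac{p(Y_{\ell+1}^k|Y^\ell)}{\prod_{i=\ell+1}^k\pi(Y_i)} .
\]
Bayes' rule gives
\begin{equation}\label{eq:walk}
\log(U_kZ_k)=\log U_\ell+
\sum_{i=\ell+1}^k\log\frac{\theta_T(Y_i)}{\pi(Y_i)} .
\end{equation}
The function $R(k)=H(T|Y^k)$ is convex, since its second differences
are conditional mutual informations between samples. Thus
\begin{align*}
\E\log Z_\tau&=\ell\,[R(\ell)-R(\ell+1)]-[R(\ell)-R(\tau)]\\
&\le R(0)-2R(\ell)+R(\tau)=I(Y^\ell;Y_{\ell+1}^\tau).
\end{align*}
In the filtration of the samples, $\log Z_k$ is a submartingale and
$1/Z_k$ is a supermartingale, with $Z_\ell=1$. Stop at the first exit of
$Z_k$ from $[1/2,2]$, or at $\tau$ if there is none. The nonnegative
function $\ln z-1+1/z$ then has mean at most $d\ln2$, and it exceeds
$0.19$ outside $[1/2,2]$. Also $\Prb(U_\tau<1/2)\le R(\tau)\le d$. So
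with probability at least $1-5d$,
\begin{equation}\label{eq:good}
U_\tau\ge\tfrac12\quad\text{and}\quad
\tfrac12\le Z_k\le2\ \ (\ell\le k\le\tau).
\end{equation}

\emph{No visits.} The process
\[
d_k=\E[\log(Z_\tau/Z_k)-\log U_\tau\,|\,Y^k]
\]
is a nonnegative supermartingale with $\E d_\ell\le d$. Hence
$\max_kd_k\le\sqrt d$ with probability at least $1-\sqrt d$. Condition
on the value of $Y^k$, for an even $k\le\tau-2$, and let $B,B'$ be the
halves of $Y_{k+1}^\tau$. Their mutual information is at most the
divergence of their joint law from any product law. So
Lemma~\ref{lem:two}(a) applies with $d_k$ in place of $d$. On the above
event it gives $U_k(1-U_k)\le7d^{1/8}<\beta/2$, and therefore
$U_k\notin[\beta,1/2]$.

\emph{No jumps.} Group the summands of \eqref{eq:walk} in consecutive
pairs, obtaining $\xi_{\ell+2},\xi_{\ell+4},\ldots,\xi_\tau$. Condition
on $(T,Y^\ell)$, so that the $\xi_k$ are i.i.d. Let $\nu$ be their
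median, and $\epsilon$ the conditional probability that
\eqref{eq:good} fails. Under \eqref{eq:good}, $\sum\xi_k$ lies in a
fixed interval of length $3$. For independent copies $\xi'_k$,
symmetrization and L\'evy's inequality for the largest of independent
symmetric summands \cite[Prop.~2.3]{LT91} give
\begin{align*}
\Prb\bigl(\max|\xi_k-\nu|>3\bigr)
&\le2\,\Prb\bigl(\max|\xi_k-\xi'_k|>3\bigr)\\
&\le4\,\Prb\bigl(|{\textstyle\sum}(\xi_k-\xi'_k)|>3\bigr)\le8\epsilon .
\end{align*}
Thus, outside an event of probability $45d$, \eqref{eq:good} holds and
the $\xi_k$ differ from one another by at most $6$. By \eqref{eq:walk},
the increments $\log(U_k/U_{k-2})$ then differ from one another by at
most $10$. Suppose $U_{k-2}<\beta$ and $U_k>1/2$ for an even
$k\in[\ell+2,\tau-2]$. The increment at $k$ exceeds $\log(1/\beta)-1$,
while the next one is less than $1$. This is impossible for small $d$.

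By \eqref{eq:c2} and Markov's inequality,
$\Prb(U_{\tau-2}<\beta)\le0.1$. Going back from time $\tau-2$ to time
$\ell$, we obtain $\Prb(U_\ell>1/2)\ge0.8$. The MAP estimates of $T$
from $Y^\ell$ and from $Y_{\ell+1}^\tau$ are therefore each correct
with probability at least $0.8$, and they agree with probability at
least $0.6$. By \eqref{eq:c1} and Pinsker's inequality, two independent
copies of the estimate agree with probability at least $0.5$. So the
estimate takes some value $t$ with probability at least $0.5$, and
$\Prb(T=t)\ge0.3$. Lemma~\ref{lem:two}(b), applied to the two halves,
completes the proof.
\end{IEEEproof}

\subsection{Kernels}
We will apply Lemma~\ref{lem:corner} at many widely separated corners.
To separate them, we pass to the limit objects of \cite{CH21}.

\begin{definition}
A kernel is a measurable map $\kappa$ from $[0,1]^2$ to the
distributions on $\{0,1\}^L$. Let $\omega,J_1,J_2,\ldots$ be
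independent and uniform on $[0,1]$. Given these, draw the $V_i$
independently from $\kappa(\omega,J_i)$, and put $Y_i=(J_i,V_i)$. The
state is $T=\kappa(\omega,\cdot)$, regarded as an element of $L^1$. The
profile is $f(k)=H(V^k|J^k)$, $k\ge0$. The entropy of a state $t$ is
$\sigma(t)=\int_0^1H(t(y))\,\mathrm{d}y\in[0,L]$.
\end{definition}

The $Y_i$ are conditionally i.i.d.\ given $T$, and by the law of large
numbers the infinite sequence determines $T$. Moreover,
\begin{equation}\label{eq:profile}
f(k)=k\,\E\sigma(T)+I(T;Y^k).
\end{equation}
The cut norm is
\[
\|\kappa-\kappa'\|_\square=\sup_{A,S,v}
\Bigl|\int_{A\times S}(\kappa-\kappa')(x,y)(v)\,
\mathrm{d}x\,\mathrm{d}y\Bigr|,
\]
where $A,S\subseteq[0,1]$ are measurable and $v\in\{0,1\}^L$. We use the
following compactness theorem \cite[Theorems~1.1 and~1.4]{CH21}: every
sequence of kernels has a subsequence that converges to a kernel in cut
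norm, after the two arguments of each term are relabeled by
measure-preserving bijections. Relabeling changes neither the profile
nor the probabilities and entropies of the states.

\begin{lemma}\label{lem:kernel}
(a) If $f(k)-sk$ is bounded, then $\E\sigma(T)=s$, the state is
discrete, $H(T)=\lim_k(f(k)-sk)$, and $H(T|Y^k)\to0$.

(b) Fix $k$ and a set $A\subseteq[0,1]$ of positive measure. Then
$f(k)$, $H(1_A(\omega)|Y^k)$ and $H(V^k|J^k,\omega\in A)$ are continuous
in the cut norm.
\end{lemma}
\begin{IEEEproof}
(a) By martingale convergence,
\[
f(k+1)-f(k)=H(V_1|J_1,Y_2^{k+1})\to\E\sigma(T),
\]
so $\E\sigma(T)=s$. By \eqref{eq:profile}, $I(T;Y^k)=f(k)-sk$ increases
to a finite limit $M$. Every finite-valued function $T'$ of $T$ has
$H(T')=\lim_kI(T';Y^k)\le M$. Hence $T$ is discrete with $H(T)\le M$,
and $M\le H(T)$ is immediate.

(b) For $S\subseteq[0,1]^k$, the probability that $\omega\in A$,
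$J^k\in S$ and $V^k=v^k$ is the integral of
$\prod_i\kappa(x,y_i)(v_i)$ over $A\times S$. Replace $\kappa$ by
$\kappa'$ one factor at a time. At step $i$, with the other $y$'s fixed,
the remaining factors and indicators form a product of a function of
$x$ and a function of $y_i$, both with values in $[0,1]$. The total
change is thus at most $k\|\kappa-\kappa'\|_\square$. The same holds for
$A^c$, so the law of $(1_A(\omega),Y^k)$ is continuous in total
variation. Conditional entropies of variables with a fixed finite range
are continuous in total variation.
\end{IEEEproof}

\subsection{The lower bound}
First, $\Delta(L)>0$ for every $L$, because the compact set
$\Phi^*_{3,L}$ does not contain $(1/2,1,1)$. Indeed, the three variables
would be pairwise independent and each a function of the other two,
hence uniform on sets of equal size \cite{ZY97}. We may therefore fix
a large $L$, and set
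\[
\delta=\frac{\log L}{10^4\sqrt L},\quad
a=\frac{\log(1/\delta)}{500},\quad
N=\Bigl\lfloor\frac1{4000\,\delta}\Bigr\rfloor ,
\]
and $s=Na$. As $L\to\infty$, we have $s\sim\sqrt L/400$ and
$\delta L/\log(1/\delta)\sim\sqrt L/5000$. Thus
\begin{equation}\label{eq:par}
\delta L/\log(1/\delta)<s\le L .
\end{equation}
Given integers $0=\tau_0<\tau_1<\cdots<\tau_j$, define
\[
F_j(k)=sk-a\sum_{i=1}^j\max(k-\tau_i,0).
\]

\begin{lemma}\label{lem:induction}
The $\tau_j$ can be chosen so that the following holds for
$0\le j\le N$. Every kernel with $\sup_k|f(k)-F_j(k)|\le\delta$ has a
state $t$ with
\[
\Prb(T=t)\ge1-2000(j+1)\delta\quad\text{and}\quad\sigma(t)>0 .
\]
\end{lemma}
\begin{IEEEproof}
For $j=0$, Lemma~\ref{lem:kernel}(a) gives $H(T)\le\delta$ and
$\E\sigma(T)=s$. Let the most likely state $t$ have probability $1-p$.
Then $p\le\delta$, so all other states have probability at most
$\delta$, and $p\log(1/\delta)\le H(T)\le\delta$. If $\sigma(t)=0$, then
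$s\le pL$, contrary to \eqref{eq:par}.

Let $j\ge1$, fix $\tau_1,\ldots,\tau_{j-1}$, and suppose that no
$\tau_j$ works. For each large multiple $\tau$ of $4$, take a
counterexample $\kappa_\tau$ for $\tau_j=\tau$. After relabeling,
$\kappa_\tau\to\kappa$ along a subsequence. By
Lemma~\ref{lem:kernel}(b), the profile of $\kappa$ is within $\delta$ of
$F_{j-1}$. So $\kappa$ has a state $t$ with $\sigma(t)>0$, taken on a
set $A\subseteq[0,1]$ of measure $u\ge1-2000j\delta\ge1/2$.

Under $\kappa$, the infinite sequence of samples determines
$1_A(\omega)$. Fix $k_0>\tau_{j-1}$ with
$H(1_A(\omega)|Y^{k_0})<\delta$. From now on we work with $\kappa_\tau$,
for large $\tau$ in the subsequence. By Lemma~\ref{lem:kernel}(b), the
nonincreasing function $\epsilon(k)=H(1_A(\omega)|Y^k)$ is at most
$\delta$ for $k\ge k_0$. If $f_A$ and $f_{A^c}$ are the profiles
conditional on $\omega\in A$ and $\omega\notin A$, then
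\begin{equation}\label{eq:split}
f(k)=uf_A(k)+(1-u)f_{A^c}(k)+\Hb(u)-\epsilon(k).
\end{equation}
For a function $\phi$, write
\[
D_\phi(x;y,z)=\phi(x+y)+\phi(x+z)-\phi(x)-\phi(x+y+z).
\]
For a profile, this is the mutual information between two blocks of
$y$ and $z$ samples given a third block of $x$ samples, and so it is
nonnegative. For $x\ge k_0$ we have $D_\epsilon(x;y,z)\le\delta$. Writing
$D=D_{f_A}$, we obtain from \eqref{eq:split}
\begin{equation}\label{eq:D}
D(x;y,z)\le2D_{F_j}(x;y,z)+10\delta,\quad x\ge k_0 .
\end{equation}

We verify the hypotheses of Lemma~\ref{lem:corner} for the law
conditioned on $\omega\in A$. By Lemma~\ref{lem:kernel}(a), the state is
discrete with finite entropy and $H(T|Y^k)\to0$, and these properties
survive the conditioning. Hence
$H(T|Y^x)=\lim_{y\to\infty}D(x;y,y)$, and \eqref{eq:D} gives
\[
H(T|Y^\tau)\le10\delta,\qquad H(T|Y^{\tau-2})\le4a+10\delta .
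\]
With $\ell=\tau/2$, the chain rule gives
\begin{align*}
I(Y^\ell;Y_{\ell+1}^\tau)={}&D(0;k_0,k_0)+2D(k_0;k_0,\ell-k_0)\\
&+D(2k_0;\ell-k_0,\ell-k_0).
\end{align*}
The first term tends to $0$ as $\tau\to\infty$, by
Lemma~\ref{lem:kernel}(b), because under $\kappa$ the samples are
i.i.d.\ given $\omega\in A$. The other terms total at most $30\delta$ by
\eqref{eq:D}, because $F_j$ is affine on $[k_0,\tau]$. Thus
\eqref{eq:c1} holds with $d=41\delta$. So does \eqref{eq:c2}, since
$4a=\log(1/\delta)/125$ and $\delta$ is small.

By Lemma~\ref{lem:corner}, $\kappa_\tau$ has a single state $t_\tau$ on
a set $A_\tau\subseteq A$ of measure at least
\[
u(1-1804\delta)\ge1-2000(j+1)\delta\ge1/4 .
\]
Testing the cut norm on $A_\tau\times S$ shows that
$|\int_S(t_\tau-t)(y)(v)\,\mathrm{d}y|\le4\|\kappa_\tau-\kappa\|_\square$
for all $S$ and $v$. So $t_\tau\to t$ in $L^1$, and
$\sigma(t_\tau)\to\sigma(t)>0$. For large $\tau$, the kernel
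$\kappa_\tau$ is therefore not a counterexample.
\end{IEEEproof}

Finally, let $h_k=F_N(k)=a\sum_{i=1}^N\min(k,\tau_i)$. By
\eqref{eq:par}, $(h_1,\ldots,h_n)\in\Phi_{n,L}$ for every $n$. Suppose
that for every $n$ some $L$-bit vector $\bX$ approximates it within
$\delta$. Realize $\bX$ as a function of a uniform $\omega$, and let
$\kappa_n(\omega,y)$ be the point mass at $X_{\lceil ny\rceil}(\omega)$.
The profile of $\kappa_n$ samples coordinates with replacement, so at
$k\le n$ it differs from $\hat h_k$ by at most $Lk^2/n$. A subsequential
limit of the $\kappa_n$ thus has its profile within $\delta$ of $F_N$.
Since $F_N$ is bounded, Lemma~\ref{lem:kernel}(a) gives
$\E\sigma(T)=0$. But Lemma~\ref{lem:induction} gives a state with
positive probability and positive entropy. This contradiction shows
that $\Delta(L)\ge\delta$, and proves the theorem.\hfill$\blacksquare$

\section{Discussion}
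By the theorem, the least $L$ with $\Delta(L)\le\epsilon$ has order
$\epsilon^{-2}\log^2(1/\epsilon)$ as $\epsilon\to0$. The square root
comes from a competition between two uses of Lemma~\ref{lem:random}.
For $N$ corners of weight $a$, a random code on about $Na$ bits has
error $O(1/N)$, while a code on all $L$ bits that is switched on only
rarely has error about $\Hb(Na/L)$. These balance when $a$ is of order
$\log L$ and $Na$ is of order $\sqrt L$. The lower bound shows that,
for well separated corners with the parameters of Part~E, no other
distribution does better by more than a constant factor.

It was suggested in \cite{CHJW09} that averaging conceals the weakness
of linear codes. Over a fixed alphabet the weakness reappears. Let
$n=4m$ and $h_k=\frac12\min(k,2m)$, and suppose that a uniform codeword
of a binary linear code approximates $\bh$ within $\delta\le\sqrt m$.
Take random disjoint sets $\alpha,\beta$ of $m$ generator columns each.
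Let $\Sigma$ be the rank of $\alpha$ plus the number of columns of
$\beta$ outside the span of $\alpha$. Both $\Sigma$ and $\hat h_n$ are at
least the rank of $\alpha\cup\beta$, and $\E\Sigma\le2\hat h_m$ by
concavity. Hence $\E|\Sigma-\hat h_n|\le5\delta$. By Azuma's inequality,
the rank of $\alpha$ is $m/2+o(m)$ in probability. It follows that the
fraction of the other $3m$ columns outside its span tends to $1/2$ in
probability. Given such an $\alpha$, the count in $\Sigma$ is
hypergeometric with variance $(1+o(1))m/6$, and is asymptotically
normal. So binary linear codes miss this $\bh$ by $\Omega(\sqrt n)$
bits, whereas a general binary source comes within $3$.

There is also a consequence for the erasure channel. With erasure
probability $1-p$, the mutual information between $\bX$ and the output
is $\sum_k\binom nkp^k(1-p)^{n-k}h_k$. Thus every such curve with
$\bh\in\Phi_{n,1}$ is matched by one binary source within $3$ bits, at
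all $p$ simultaneously.

We have not tried to optimize the constants, and the compactness
argument gives no explicit $n$ at which the lower bound sets in. For
an alphabet size $m$ that is not a power of two,
Lemma~\ref{lem:random} bounds the gap by an absolute constant, but our
vanishing bound covers only $h_1\le\lfloor\log m\rfloor$. We do not know
whether it extends to $h_1\le\log m$.

\end{document}
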